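# The Approximability of Max Ensembles for Strategically Withheld Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents can withhold features, a natural classifier is a Max ensemble: it has one subclassifier for each of several feature subsets, and accepts an agent if any subclassifier does. Krishnaswamy et al. train such ensembles by hill climbing, which converges but has no guarantee on the loss it reaches. We ask what guarantee any polynomial-time method can have, for a fixed number $k$ of many-valued features and unrestricted subclassifiers.

For every family of subsets, the answer is a simple parameter $r$ of the family. A linear program comes within a factor $r$ of the best ensemble. No smaller constant is possible unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (for $r\in\{2,3\}$ we also assume the Unique Games Conjecture). Exact training is tractable for union-closed families and, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for no others.

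We then let the learner use subsets of size $s$ while competing only with subsets of a fixed size $t\le s$. A ratio of $\binom kt/\binom st$ is achievable. Under the Small-Set Expansion Hypothesis, it is NP-hard to beat $\Omega\big((k/(s^2\log^4k))^t\big)$. For fixed $s$ and $t$, this determines the best ratio up to a polylogarithmic factor in $k$.

## 1 Introduction

Consider a lender that publishes several routes to approval. One route looks at an applicant's employer, another at her landlord, and a third at her tax record together with her bank. The applicant takes whichever route suits her and keeps the rest of her file to herself. A decision rule of this form is a *Max ensemble*. Krishnaswamy, Li, Rein, Zhang and Conitzer (2021) showed that Max ensembles are exactly the classifiers that give no incentive to withhold features.

They also gave two ways of training one. If every subset of features may be a route, their MINCUT method finds an optimal classifier for the training distribution, but it may overfit badly. Their HILL-CLIMBING method (HC) uses only a chosen family of subsets, which controls overfitting. It repeatedly refits each subclassifier on the examples that all the others reject. They prove that this process converges. However, it can converge to a poor classifier.

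**Example 1.** Suppose there are two features and one route for each. The training data are as follows.

| $X$ | $(a,b)$ | $(a,c)$ | $(a',b)$ |
|---|---|---|---|
| Label | 1 | 0 | 0 |
| Number of examples | $2m$ | $m$ | $1$ |

Start with both subclassifiers rejecting everything, and refit them alternately, beginning with the first. The first accepts $a$ and rejects $a'$. The second then sees only $(a',b)$, so it rejects $b$. These three decisions never change, and HC makes $m$ errors. Accepting only $b$ makes one error. Adding a mirrored copy of the data on fresh values defeats both update orders.

How much of this failure is due to hill climbing, and how much is inherent in using a restricted family of subsets?

**Our contributions.** Throughout, the number of features and the family of subsets are fixed, the number of feature values may grow, and subclassifiers are unrestricted. Section 2 gives the model, and the Supplement contains the proofs.

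*Is there a training method with a guarantee? (Section 3)* Yes. We associate with each family $\mathcal F$ its *branching number* $r(\mathcal F)$, the largest number of maximal routes that a single agent can have. Rounding a linear program gives an ensemble whose loss is at most $r(\mathcal F)$ times the optimum (Theorem 1). The branching number is 1 exactly for union-closed families, so this extends the optimality of MINCUT.

*Can the guarantee be improved for some families? (Section 4)* Not by any constant, for any family, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 2). For branching numbers 2 and 3, this also uses the Unique Games Conjecture. In particular, for the family of all subsets of size at most two, as suggested by Krishnaswamy et al., the best ratio is $\binom k2$. The theorem also identifies a family with the best possible ratio for each bound on subset size (Corollary 1).

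*Does it help to train with larger subsets than we compete against? (Section 5)* Only a little, assuming the Small-Set Expansion Hypothesis. Fix $t$, and suppose that subsets of size $t$ achieve loss $O\big((s^2\log^4k/k)^t\big)$. It is NP-hard to get loss below $0.49$, even using all subsets of size up to $s$ (Theorem 3). Thus an efficient learner needs subsets of size $k^{1/2-o(1)}$ to come within a factor $k^{o(1)}$ of the best ensemble of single features.

**Related work.** Our setting belongs to strategic classification (Hardt et al. 2016). Zhang, Cheng and Conitzer (2021) prove that computing an optimal mechanism is hard when the reporting relation is not transitive, or when agents have different preferences. Neither complication occurs here. The hardness comes entirely from restricting the family of subsets, and we know of no earlier approximation bounds for that problem.

When all subsets are singletons, training an ensemble amounts to agnostically learning a disjunction from examples with at most $k$ active variables. It is also a case of positive–negative partial set cover (Miettinen 2008). Awasthi, Blum and Sheffet (2010) give approximation guarantees in terms of the total number of variables. Khot and Saket (2008) show, in dual form, that a noisy disjunction is hard to learn weakly by a DNF of any constant width. Feldman et al. (2012) prove the analogue for halfspaces. The Khot–Saket theorem is the closest predecessor of Theorem 3, but it does not relate the noise rate to $k$. Theorem 3 gives that relation up to logarithmic factors, allows the width to grow polynomially in $k$, and handles benchmarks of any fixed width. It needs a stronger complexity assumption.

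Several of our tools are borrowed. Theorem 1 uses threshold rounding, as for vertex cover (Hochbaum 1982). For disjoint subsets, Theorem 2 is a direct encoding of hypergraph vertex cover. The difficulty is overlap, which Guruswami and Sandeep (2020) also identify as an obstacle to hardness proofs for covering problems. We handle it with the minimax proof of the dense model theorem (Gowers 2010; Reingold et al. 2008), applied to random sets in the spirit of Conlon and Gowers (2016). The use of unordered, partly resampled tuples of vertices in Theorem 3 comes from Raghavendra, Steurer and Tulsiani (2012); see also Manurangsi (2017). Lemma 4 follows the usual coordinate-by-coordinate proof of hypercontractivity (O'Donnell 2014).

## 2 Preliminaries

**Model.** We use the model of Krishnaswamy et al. (2021). A data point $x$ has features indexed by $[k]$, and $x_i=*$ means that feature $i$ is missing. Let $F_x$ be the set of features present in $x$. The point $x|_A$ is obtained by replacing every feature outside $A$ with $*$. An agent may report any $x|_A$, and she prefers label 1 to label 0. A classifier $f$ is *truthful* if $f(x)\ge f(x|_A)$ for all $x$ and $A$.

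For a distribution $\mathcal D$ over labeled points, the loss of a truthful classifier is $\ell_{\mathcal D}(f)=\Pr[f(x)\ne y]$. We write $\mathcal D^+(x)$ and $\mathcal D^-(x)$ for the probabilities of $(x,1)$ and $(x,0)$.

**Ensembles.** An *$A$-classifier* rejects $x$ if $A\not\subseteq F_x$, and otherwise applies an arbitrary Boolean function to $x|_A$.

**Definition 1 ($\mathcal F$-ensemble).** Let $\mathcal F\subseteq2^{[k]}$ be nonempty. An $\mathcal F$-ensemble is a classifier $\max_{A\in\mathcal F}f_A$, where each $f_A$ is an $A$-classifier. Let $\mathrm{OPT}_{\mathcal F}$ be the least loss of an $\mathcal F$-ensemble.

Every such ensemble is truthful. We write $\mathcal F_s$ for the family of all subsets of size at most $s$.

**Definition 2 (Branching number).** For $S\subseteq[k]$, count the inclusion-maximal sets in $\{A\in\mathcal F:A\subseteq S\}$. The branching number $r(\mathcal F)$ is the largest of these counts.

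For example, $r(\mathcal F_s)=\binom ks$. Also, $r(\mathcal F)=1$ if and only if $\mathcal F$ is closed under unions. Indeed, if it is closed, the union of the members inside $S$ is the only maximal one. Conversely, if $A,A'\in\mathcal F$, then a unique maximal member inside $A\cup A'$ must equal $A\cup A'$.

**The training problem.** The number $k$ and the families are constants. The input is a finitely supported distribution $\mathcal D$, listed explicitly with rational probabilities, such as the empirical distribution of a data set. The output lists the values that each subclassifier accepts. In this setting, the learning oracle used by HC is a majority vote for each value. Our lower bounds therefore do not come from any difficulty in fitting a single subclassifier.

## 3 The LP-ROUND Classifier

Our algorithm outputs a $\mathcal G$-ensemble and competes with $\mathcal F$-ensembles, where $\mathcal F\subseteq\mathcal G$. The case $\mathcal G=\mathcal F$ is the original training problem.

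**Definition 3 ($\alpha$-cover).** Let $\alpha\ge1$. An $\alpha$-cover of $\mathcal F$ by $\mathcal G$ gives a rational weight $w_{S,B}\ge0$ to each pair $B\subseteq S\subseteq[k]$ with $B\in\mathcal G$. For each $S$, these weights must satisfy

$$\sum_Bw_{S,B}\le\alpha,\qquad\qquad\sum_{B\supseteq A}w_{S,B}\ge1\quad\text{for all }A\in\mathcal F\text{ with }A\subseteq S.$$

The algorithm gives a score to every report $x|_B$ that a training point can make. It asks that a positive example have a large total score, and it charges a negative example for its largest score.

**Algorithm 1 (LP-ROUND).** *Input:* a distribution $\mathcal D$ and an $\alpha$-cover $w$.

1. For each $x$ in the support of $\mathcal D$, introduce variables $u_x,v_x\ge0$. For each $B\in\mathcal G$ with $B\subseteq F_x$, introduce a variable $z(x|_B)\ge0$. Equal reports share a variable.
2. Minimize $\sum_x\big(\mathcal D^+(x)u_x+\alpha\,\mathcal D^-(x)v_x\big)$ subject to
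$$u_x+\sum_Bw_{F_x,B}\,z(x|_B)\ge1\ \text{ for all }x,\qquad v_x\ge z(x|_B)\ \text{ for all }x,B.$$
3. For $\theta\in(0,1/\alpha]$, let $f^\theta$ be the $\mathcal G$-ensemble whose subclassifiers accept exactly the reports with $z\ge\theta$.
4. Return the $f^\theta$ with the least loss.

**Theorem 1.** *Given an $\alpha$-cover of $\mathcal F$ by $\mathcal G$, LP-ROUND runs in polynomial time and returns a $\mathcal G$-ensemble with loss at most $\alpha\cdot\mathrm{OPT}_{\mathcal F}$. One can take*

- *$\alpha=r(\mathcal F)$ when $\mathcal G=\mathcal F$, and*
- *$\alpha=\binom kt/\binom st$ when $\mathcal F=\mathcal F_t$, $\mathcal G=\mathcal F_s$ and $t\le s\le k$.*

**Generalization.** If each feature takes at most $q$ values, there are at most $2^{D}$ different $\mathcal G$-ensembles, where $D=\sum_{B\in\mathcal G}q^{|B|}$. By Hoeffding's inequality and a union bound, running LP-ROUND on $m$ samples gives population loss at most $\alpha\,\mathrm{OPT}_{\mathcal F}+O(\alpha\sqrt{D/m})$ with probability $0.99$. This is the reason to prefer small subsets.

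## 4 The exact threshold for every family

One might expect overlap to make training easier, since subclassifiers that share features can use them to coordinate. The next theorem shows that it does not.

**Theorem 2.** *Fix a family $\mathcal F$ with $r=r(\mathcal F)\ge2$, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

1. *No randomized polynomial-time algorithm finds an optimal $\mathcal F$-ensemble.*
2. *Suppose that $r\ge4$, or that the Unique Games Conjecture holds. Then for every $\epsilon>0$, no randomized polynomial-time algorithm finds an $\mathcal F$-ensemble with loss at most $(r-\epsilon)\,\mathrm{OPT}_{\mathcal F}$.*

A proof of the Unique Games Conjecture has recently been posted (OpenAI 2026). We list it as an assumption to show where it is used.

The reduction is from vertex cover in $r$-uniform hypergraphs. For $r$ singleton subsets it is immediate: each edge becomes a positive example, and each vertex $v$ becomes the negative example $(v,\dots,v)$. For overlapping subsets, we give every possible report a random vertex as its label. A subclassifier can then see shared features as well as its own label. We prove that these shared features are worth no more than a shared random string, which cannot help in finding a small cover.

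**Choosing subsets.** Krishnaswamy et al. suggest two families and leave the choice of family open. The first consists of all subsets of a few selected features. It is union-closed, so it can be trained exactly. The second consists of all small subsets, and has ratio $\binom ks$. If we want to use every feature, there is a much better choice.

**Corollary 1.** *Suppose the members of $\mathcal F$ have size at most $s$ and together contain all $k$ features. Then $r(\mathcal F)\ge\lceil k/s\rceil$. Equality holds if the features are partitioned into $\lceil k/s\rceil$ blocks of size at most $s$, and $\mathcal F$ consists of all subsets of each block. Under the assumptions of Theorem 2(2), this family therefore has the best approximation ratio among all such families.*

The ratio here compares each family with its own optimum. Which family has the smallest optimum still depends on the data.

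## 5 Training with larger subsets

Theorem 2 leaves open a natural remedy. We could train with pairs or triples, and ask only to compete with single features. By Theorem 1, subsets of size $s$ improve the ratio from $k$ to $k/s$. We show that the dependence on $k$ is nearly optimal, under the following hypothesis of Raghavendra and Steurer (2010).

**Hypothesis (Small-Set Expansion).** For every $\eta>0$ there is a $\delta>0$ such that, given a regular weighted graph on $n$ vertices, it is NP-hard to distinguish the following cases.

- *Yes:* some set of $\delta n$ vertices has expansion at most $\eta$.
- *No:* every set of $\delta n$ vertices has expansion at least $1-\eta$.

The expansion of a set is the probability that one random-walk step from a uniformly random vertex of the set leaves it.

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis. For every integer $t\ge1$ and every $\epsilon\in(0,1/2)$, there is a constant $C$ with the following property. Let $t\le s\le k$ and $k\ge2$, and suppose that*

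$$\Lambda:=\left(\frac{C\,s^2\ln^4k}{k}\right)^{t}<\frac12-\epsilon .$$

*Then it is NP-hard to distinguish distributions on $k$ features with $\mathrm{OPT}_{\mathcal F_t}\le\Lambda$ from those with $\mathrm{OPT}_{\mathcal F_s}\ge1/2-\epsilon$. This holds even when no feature values are missing.*

Hence, if also $\mathsf P\ne\mathsf{NP}$, no polynomial-time algorithm that outputs $\mathcal F_s$-ensembles can guarantee a ratio below $(1/2-\epsilon)/\Lambda$ against $\mathrm{OPT}_{\mathcal F_t}$. For fixed $s$ and $t$, the best ratio thus lies between $\Omega(k^t/\log^{4t}k)$ and $O(k^t)$.

**The construction.** We are given a graph with vertex set $V$. The parameters $R$, $d$, $L$ and $\kappa$ are set in the Supplement.

A feature value is a *bag*, meaning a multiset of $R$ vertices. A *uniform bag* consists of $R$ independent uniform vertices. A *source* is an $R\times d$ array of independent uniform vertices. To *draw a bag from a source*, pick a uniformly random entry in each row, take one random-walk step from each picked entry, and forget the order. A single bag drawn from a random source is a uniform bag.

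Split the features into $t$ blocks, each of size at least $\lfloor k/t\rfloor$. The two labels are equally likely.

- A **positive** example consists of $k$ independent uniform bags.
- A **negative** example starts in the same way. Then, for each block, we run $L$ rounds. In a round, each feature of the block that has not yet joined a group joins a new *group* independently with probability $\kappa$. We draw a fresh source, and overwrite the features in the new group with independent bags from that source.

In the Yes case, the good classifier accepts if every block has a bag that meets the non-expanding set. A negative example is built from few sources, so it seldom passes this test.

In the No case, the features within a group are still correlated. But an ensemble cannot penalize this, because the agent can show at most one feature from each group and withhold the others. We prove that a negative agent who does so is accepted almost as often as a positive one.

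## 6 Conclusion

With unrestricted subclassifiers, and under the stated complexity assumptions, the branching number determines how well a Max ensemble can be trained in polynomial time. Moderately larger subsets recover little of the gap.

Some questions remain. Our two bounds for larger subsets depend on $s$ as $s^{-t}$ and $s^{-2t}$, and we do not know which is right. We also do not know whether Theorem 3 needs its logarithmic factors or the Small-Set Expansion Hypothesis. Finally, our results concern ensembles of unrestricted subclassifiers. They do not settle the problem for linear subclassifiers, or for learners that may output an arbitrary truthful classifier from few samples.

## Supplement: Proofs

### A. The LP-ROUND classifier

**Proof of Theorem 1.** Let $f^*$ be an optimal $\mathcal F$-ensemble. Set $z(x|_B)=f^*(x|_B)$, $u_x=1-f^*(x)$ and $v_x=f^*(x)$. The constraints $v_x\ge z(x|_B)$ hold because $f^*$ is truthful. If $f^*$ accepts $x$ through $A\in\mathcal F$, then it accepts $x|_B$ for every $B\supseteq A$, so $\sum_Bw_{F_x,B}z(x|_B)\ge1$. This solution is therefore feasible, and the value of the program is at most $\alpha\,\mathrm{OPT}_{\mathcal F}$.

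Now take an optimal solution. Let $\bar z_x=\max_Bz(x|_B)$, with $\bar z_x=0$ if $x$ has no report. The constraints give

$$1-u_x\le\alpha\bar z_x\le\alpha v_x .$$

For $\theta$ uniform in $(0,1/\alpha]$, the ensemble $f^\theta$ accepts $x$ with probability $\min\{1,\alpha\bar z_x\}$. So it rejects $x$ with probability at most $u_x$, and accepts $x$ with probability at most $\alpha v_x$. Its expected loss is thus at most the value of the program. Only polynomially many different ensembles $f^\theta$ arise, so the best can be found efficiently.

It remains to give the covers. For $\mathcal G=\mathcal F$, put weight 1 on each maximal member inside $S$. For $\mathcal F_t$ and $\mathcal F_s$, put weight 1 on $S$ itself if $|S|\le s$. Otherwise, put weight $1/\binom{|S|-t}{s-t}$ on each $s$-subset of $S$. Every subset of $S$ of size at most $t$ is then covered with weight at least 1. The total weight is $\binom{|S|}t/\binom st\le\binom kt/\binom st$. ∎

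### B. The exact threshold

Let $\tau(H)$ be the size of a smallest vertex cover of a hypergraph $H$. For every $r\ge2$, computing $\tau$ on $r$-uniform hypergraphs is NP-hard. We also use the following result.

**Fact.** *For every $\epsilon>0$ and $r\ge4$, approximating $\tau$ on $r$-uniform hypergraphs within a factor $r-\epsilon$ is NP-hard (Karthik C. S. and Minzer 2026, Theorem 1.6 and Remark 1.8). The same holds for $r\in\{2,3\}$ under the Unique Games Conjecture (Khot and Regev 2008).*

Fix a nonempty $A\subseteq[k]$ and an integer $N$. A *cylinder intersection* on $[N]^A$ is a product $\prod_{i\in A}c_i$, where each $c_i$ is a Boolean function that does not depend on coordinate $i$. Let $\mathcal C$ be the set of cylinder intersections, and let $\mathcal K$ be the convex hull of $\mathcal C\cup-\mathcal C$. For a function $\psi$ on $[N]^A$, put

$$\|\psi\|_\square=\max_{\phi\in\mathcal K}\mathbb E_a[\psi(a)\phi(a)],$$

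where $a$ is uniform. Any product of $[0,1]$-valued functions, each of which ignores some coordinate, lies in $\mathcal K$. To see this, round each factor at an independent uniform threshold.

**Lemma 1.** *Let $\nu(a)$, for $a\in[N]^A$, be independent, each equal to $n$ with probability $1/n$ and to $0$ otherwise. Write $\phi_+=\max\{\phi,0\}$ and*

$$\Delta=\max_{\phi\in\mathcal K}\big|\mathbb E_a[(\nu-1)\phi_+]\big| .$$

*Then:*

1. *The expectation of $\Delta$ is at most $7\sqrt{nk/N}$.*
2. *$\|\nu-1\|_\square\le\Delta$.*
3. *For every $g:[N]^A\to[0,1]$, there is an $h:[N]^A\to[0,1]$ with $\|\nu g-h\|_\square\le\Delta$.*

*Proof.* Let $Q=N^{|A|}$, and let $\sigma_a$ be independent uniform signs. By symmetrization,

$$\mathbb E\Delta\le\frac2Q\,\mathbb E\max_{\phi\in\mathcal K}\Big|\sum_a\sigma_a\big(\nu(a)\phi(a)\big)_+\Big| .$$

The contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) removes the positive part at the cost of a factor 2. The resulting maximum is attained at some $\phi\in\mathcal C$.

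For a finite set $\mathcal Y$ of vectors, Massart's (2000) lemma states that $\mathbb E\max_{y\in\mathcal Y}|\sum_a\sigma_ay_a|\le\max_y\|y\|_2\sqrt{2\ln(2|\mathcal Y|)}$. Here $|\mathcal C|\le2^{kQ/N}$, and the Euclidean norm of $\nu$ has expectation at most $\sqrt{nQ}$. Hence

$$\mathbb E\Delta\le\frac4Q\sqrt{nQ}\,\sqrt{4\ln2\cdot kQ/N}\le7\sqrt{nk/N}.$$

Part 2 holds because $c=c_+$ for every $c\in\mathcal C$. For part 3, the minimax theorem gives

$$\min_h\max_{\phi\in\mathcal K}\mathbb E_a[(\nu g-h)\phi]=\max_{\phi\in\mathcal K}\big(\mathbb E_a[\nu g\phi]-\mathbb E_a[\phi_+]\big).$$

The right side is at most $\Delta$, since $\nu g\phi\le\nu\phi_+$. ∎

**Lemma 2.** *Fix $\mathcal F$ with $r=r(\mathcal F)\ge2$, and fix $\xi>0$. Given an $r$-uniform hypergraph $H$, one can construct a data set and a number $Z>0$ in randomized polynomial time such that the following holds with probability at least $0.9$. The least number of errors made by an $\mathcal F$-ensemble lies between $Z(\tau(H)-\xi)$ and $Z(\tau(H)+\xi)$.*

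*Proof.* Let $H=(V,E)$ and $n=|V|$. Order each edge arbitrarily, so that $E\subseteq V^r$. Choose a set $S$ with $r$ maximal members $F_1,\dots,F_r\in\mathcal F$ inside it. None of these contains another, so all are nonempty.

*The data.* For each $j$, choose an independent uniformly random map $\lambda_j:[N]^{F_j}\to V$. View each $x\in[N]^S$ as a data point whose features outside $S$ are missing, and let

$$\lambda(x)=\big(\lambda_1(x|_{F_1}),\dots,\lambda_r(x|_{F_r})\big).$$

Include $x$ as a positive example if $\lambda(x)\in E$. Include it as a negative example if $\lambda(x)=(v,\dots,v)$ for some $v$. Put $Z=N^{|S|}/n^r$.

On these points, subclassifiers for sets not contained in $S$ always reject. Every other subclassifier can be absorbed into one for some $F_j$. An ensemble is therefore described by functions $g_j:[N]^{F_j}\to\{0,1\}$, and it rejects exactly when all the $g_j$ equal 1.

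Let $\nu_{j,v}=n\cdot\mathbf 1[\lambda_j=v]$. For $\mathbf v\in V^r$, put

$$T_g(\mathbf v)=\mathbb E_{x\in[N]^S}\prod_{j=1}^r\nu_{j,v_j}(x|_{F_j})\,g_j(x|_{F_j}).$$

Then $Z\,T_g(\mathbf v)$ is the number of rejected points with $\lambda(x)=\mathbf v$. Let $T_{\mathbf 1}$ denote the case in which every $g_j$ is identically 1. The number of errors, divided by $Z$, equals

$$\sum_{e\in E}T_g(e)+\sum_{v\in V}\big(T_{\mathbf 1}(v,\dots,v)-T_g(v,\dots,v)\big).\tag{1}$$

*Removing the overlap.* By Lemma 1(1), Markov's inequality and a union bound, with probability at least $0.9$ all $rn$ functions $\nu_{j,v}$ have $\Delta\le\Delta_0:=70rn\sqrt{nk/N}$. Assume this, and let $\zeta=rn^{r-1}\Delta_0$.

Given any $g$, Lemma 1(3) provides $[0,1]$-valued functions $h_{j,v}$ with $\|\nu_{j,v}g_j-h_{j,v}\|_\square\le\Delta_0$. In the expression for $T_g(\mathbf v)$, replace $\nu_{j,v_j}g_j$ by $h_{j,v_j}$, one $j$ at a time. At step $j$, fix the coordinates outside $F_j$. Each other factor takes values in $[0,n]$ and ignores some coordinate of $F_j$, because $F_j\not\subseteq F_l$ for $l\ne j$. The step thus changes the expectation by at most $n^{r-1}\Delta_0$. Therefore

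$$\Big|T_g(\mathbf v)-\mathbb E_x\prod_jh_{j,v_j}(x|_{F_j})\Big|\le\zeta\qquad\text{for all }\mathbf v.\tag{2}$$

The same argument with Lemma 1(2) gives $|T_{\mathbf 1}(\mathbf v)-1|\le\zeta$.

*Lower bound.* Draw $x$ uniformly. Then put each vertex $v$ into a set $I_j$ with probability $h_{j,v}(x|_{F_j})$, independently over all $j$ and $v$. The expectation in (2) is the probability that $v_j\in I_j$ for all $j$. So (1) is at least

$$\mathbb E\Big[\big|\{e\in E:e_j\in I_j\text{ for all }j\}\big|+\big|V\setminus\textstyle\bigcap_jI_j\big|\Big]-(|E|+2n)\zeta .$$

The set $V\setminus\bigcap_jI_j$, together with one vertex from each edge counted in the first term, is a vertex cover. Hence (1) is at least $\tau(H)-(|E|+2n)\zeta$.

*Upper bound.* Take a smallest vertex cover, and let subclassifier $j$ accept when $\lambda_j$ lies in it. All positive examples are accepted. A negative example is accepted only if its vertex is in the cover. So (1) is at most $\tau(H)(1+\zeta)\le\tau(H)+n\zeta$.

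A value of $N$ polynomial in $n$ makes $(|E|+2n)\zeta\le\xi$. The data set has at most $N^k$ points. ∎

**Proof of Theorem 2.** Apply Lemma 2 to a hypergraph with at least one edge, so that $\tau\ge1$. With $\xi=1/3$, an optimal ensemble determines $\tau$, which proves part 1.

For part 2, run an $(r-\epsilon)$-approximation algorithm and divide its number of errors by $Z$. The result lies between $(1-\xi)\tau$ and $(r-\epsilon)(1+\xi)\tau$. For small enough $\xi$, this approximates $\tau$ within a factor $r-\epsilon/2$. If the algorithm succeeds with probability $2/3$, the whole procedure succeeds with probability at least $0.6$, which we amplify by taking a median. The Fact then gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

**Proof of Corollary 1.** The maximal members of $\mathcal F$ cover $[k]$, so there are at least $\lceil k/s\rceil$ of them. For the block family, every maximal member inside $S$ is the intersection of $S$ with a block. The last assertion follows from Theorems 1 and 2. ∎

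### C. Larger subsets

**Parameters.** We take $C$ large in terms of $t$ and $\epsilon$. The condition $\Lambda<1/2$ then forces $k$ to be large. Set

$$\mu=\frac{(t+1)\ln k}{\lfloor k/t\rfloor}\le1,\qquad\kappa=\Big\lceil\frac{400\,ts^2\ln k}{\epsilon}\Big\rceil^{-1},\qquad L=\Big\lceil\frac{\ln k}{\kappa}\Big\rceil,$$

$$\gamma=\frac{\epsilon}{24\,tLk^2},\qquad d=\lceil64\ln(1/\gamma)\rceil,\qquad M=\frac1{\gamma^4\mu}.$$

Choose $\eta>0$ so small that $\eta\le1/k$, $2\eta\le\mu$ and $144M^2\eta^{1/3}\le\gamma^2$. Let $\delta$ be given by the hypothesis, and put $R=\lceil\mu/\delta\rceil$.

All these parameters are independent of the graph. The construction in Section 5 therefore makes a bounded number of random choices, and its distribution can be listed in polynomial time.

Let $P$ be the random-walk operator of the graph, and let $\pi$ be the uniform measure on $V$. Inner products and norms are taken with respect to uniform measure. We may assume $\delta n\ge2$. In the No case, $\langle\mathbf 1_U,P\mathbf 1_U\rangle\le\eta\delta$ whenever $\pi(U)=\delta$.

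**Lemma 3.** *In the No case, if $M'\ge1$ and $\pi(U)\le M'\delta$, then*

$$\langle\mathbf 1_U,P\mathbf 1_U\rangle\le2M'^2\eta\delta\qquad\text{and}\qquad\|P\mathbf 1_U\|^2\le9M'^2\eta^{1/3}\delta .$$

*Proof.* If $\pi(U)\le\delta$, enlarge $U$ to measure $\delta$. Otherwise, a random subset of $U$ of measure $\delta$ contains each pair from $U$ with probability at least $1/(2M'^2)$. Both cases give the first bound.

Let $U'=\{P\mathbf 1_U>\eta^{1/3}\}$. By Markov's inequality, $\pi(U\cup U')\le2M'\eta^{-1/3}\delta$. Applying the first bound to $U\cup U'$ gives

$$\|P\mathbf 1_U\|^2\le\eta^{1/3}\pi(U)+\langle\mathbf 1_{U'},P\mathbf 1_U\rangle\le(M'+8M'^2)\,\eta^{1/3}\delta.\qquad∎$$

Taking $U=V$ and $M'=1/\delta$ shows that No instances exist only if $\delta\le2\eta$. We may therefore assume $\delta\le\mu$, and so $\mu\le R\delta\le2\mu$.

The next lemma says that, in the No case, no set of bags can be concentrated on a few sources.

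**Lemma 4.** *Assume the No case. Let $\mathcal A$ be a set of bags that contains a uniform bag with probability $\beta$. For a source $W$, let $p(W)$ be the probability that a bag drawn from $W$ lies in $\mathcal A$. Then $\mathbb E\,p(W)=\beta$ and*

$$\mathbb E\,p(W)^2\le16(\beta+\gamma)^2 .$$

*Proof.* The first claim holds because a bag drawn from a random source is uniform.

For the second, view $\phi=\mathbf 1_{\mathcal A}+\gamma$ as a symmetric function on $V^R$, with values in $[\gamma,2]$. Let $X,X'\in V^R$ be two independent draws from the same random source, before their order is forgotten. The pairs $(X_i,X_i')$ are independent across rows. In each row the two draws pick the same entry with probability $\rho=1/d$. The transition operator from $X_i$ to $X_i'$ is therefore

$$T=(1-\rho)\,\mathbb E+\rho P^2,$$

which is positive semidefinite. Moreover, $\mathbb E\,p(W)^2\le\mathbb E\,(p(W)+\gamma)^2=\langle\phi,T^{\otimes R}\phi\rangle$.

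Define $m_i=\mathbb E[\phi(X)\mid X_1,\dots,X_i]$, and define $m_i'$ from $X'$ in the same way. Let $b=\lfloor\gamma^2R\rfloor$.

*Step 1: discarding the last $b$ coordinates.* Let $\phi=\sum_{I\subseteq[R]}\phi_I$ be the Efron–Stein decomposition. The operator $T^{\otimes R}$ preserves the subspace indexed by $I$, and has norm at most $\rho^{|I|}$ on it. In $\langle\phi,T^{\otimes R}\phi\rangle$, the terms with $I\subseteq[R-b]$ sum to $\mathbb E[m_{R-b}m'_{R-b}]$.

By symmetry, $\|\phi_I\|$ depends only on $|I|$. Among the sets $I$ of size $j$, a fraction at most $jb/R$ meet the last $b$ coordinates. Since $j\rho^j\le1$ and $\mathrm{Var}\,\phi\le1$, we obtain

$$\langle\phi,T^{\otimes R}\phi\rangle\le\mathbb E[m_{R-b}\,m'_{R-b}]+\gamma^2.\tag{3}$$

*Step 2: one coordinate rarely has a large effect.* Fix $i\le R-b$ and any values of $X_1,\dots,X_{i-1}$. The restriction of $\phi$ is symmetric in its remaining $R-i+1>\gamma^2R$ coordinates, and has variance at most 1. Its first-order Efron–Stein components are orthogonal and have equal norms. So the conditional variance of $m_i$ is at most $1/(\gamma^2R)$.

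Regard $w=m_i/m_{i-1}$ as a function of $X_i$. It has mean 1, takes values in $(0,2/\gamma]$, and has variance at most $1/(\gamma^4R)\le M\delta$. By Chebyshev's inequality, the set $U=\{w>2\}$ satisfies $\pi(U)\le M\delta$.

*Step 3: a one-coordinate inequality.* Let $a=1-32\rho\in[1/2,1)$. Put $u=w^a$ and $\sigma^2=\mathbb E[(w-1)^2\mathbf 1_{V\setminus U}]$.

On $(0,2]$, the second derivative of $y\mapsto y^a$ is at most $-a(1-a)/4\le-4\rho$. Using this on $V\setminus U$ and concavity on $U$ gives

$$\mathbb Eu\le1-2\rho\sigma^2 .$$

Also, $|u-1|\le|w-1|\le|w-1|\mathbf 1_{V\setminus U}+(2/\gamma)\mathbf 1_U$. Since $P$ is a contraction with nonnegative entries,

$$\mathrm{Var}(Pu)\le\|P(u-1)\|^2\le2\sigma^2+8\gamma^{-2}\|P\mathbf 1_U\|^2 .$$

Now use $(\mathbb Eu)^2\le\mathbb Eu$, Lemma 3, the choice of $\eta$, and $R\delta\le2$:

$$\langle u,Tu\rangle=(\mathbb Eu)^2+\rho\,\mathrm{Var}(Pu)\le1+72\gamma^{-2}M^2\eta^{1/3}\delta\le1+\frac1R .$$

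The same bound holds for $u'=(m'_i/m'_{i-1})^a$. Since $T$ is positive semidefinite, Cauchy–Schwarz gives $\langle u,Tu'\rangle\le1+1/R$.

*Step 4: iteration.* Step 3 shows that $\mathbb E(m_im_i')^a\le(1+1/R)\,\mathbb E(m_{i-1}m'_{i-1})^a$ for all $i\le R-b$. As $m_0=m_0'=\beta+\gamma$, it follows that

$$\mathbb E(m_{R-b}m'_{R-b})^a\le e\,(\beta+\gamma)^{2a}\le e\,\gamma^{-64\rho}(\beta+\gamma)^2\le e^2(\beta+\gamma)^2 .$$

Finally, $y\le2y^a$ for $0\le y\le4$. So (3) is at most $2e^2(\beta+\gamma)^2+\gamma^2\le16(\beta+\gamma)^2$. ∎

Now fix an $\mathcal F_s$-ensemble $f=\max_Bf_B$, and follow the process that generates a negative example. At any stage, call $B\in\mathcal F_s$ a *witness* if $f_B$ accepts the current point and $B$ contains at most one feature from each group formed so far.

**Lemma 5.** *In the No case, each round lowers the probability that a witness exists by at most $193s^2\kappa^2+24k^2\gamma$.*

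*Proof.* Let $\Gamma$ be the group formed in this round. Call the witnesses that exist just before the round *old*. Let $\mathcal E$ consist of the earlier groups, the set $\Gamma$, and the feature values outside $\Gamma$. Given $\mathcal E$, the old values of the features in $\Gamma$ are independent uniform bags.

Let $\mathcal U$ be the event that no old witness is disjoint from $\Gamma$. For $i\in\Gamma$, let $\mathcal A_i$ be the set of values of feature $i$ that would make some $B$ with $B\cap\Gamma=\{i\}$ an old witness. Both $\mathcal U$ and the sets $\mathcal A_i$ are determined by $\mathcal E$.

Let $Y$ count the $i\in\Gamma$ whose old value is in $\mathcal A_i$, and let $Y'$ count those whose new value is. After the round, a witness exists exactly when $\mathcal U$ fails or $Y'\ge1$. The decrease in probability is therefore

$$\Pr[\mathcal U,\ Y=0,\ \text{an old witness exists}]+\mathbb E\Big[\mathbf 1_{\mathcal U}\big(\Pr[Y\ge1\mid\mathcal E]-\Pr[Y'\ge1\mid\mathcal E]\big)\Big].\tag{4}$$

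*Two unlikely events.* Fix the state before $\Gamma$ is chosen, and suppose that an old witness $B_0$ exists. If $\mathcal U$ holds and $Y=0$, then $|B_0\cap\Gamma|\ge2$. So the first term of (4) is at most $s^2\kappa^2$.

For each $i\in B_0$, fix an old witness $B_i$ that avoids $i$, if there is one. Suppose that $\mathcal U$ holds and $Y\ge2$. Then $\Gamma$ contains some $i\in B_0$. Because $Y\ge2$, some old witness meets $\Gamma$ only in a feature other than $i$, so $B_i$ exists. Because $\mathcal U$ holds, $\Gamma$ also contains some $j\in B_i$. There are at most $s^2$ such pairs $(i,j)$, and $i\ne j$ in each. Hence

$$\Pr[\mathcal U,\ Y\ge2]\le s^2\kappa^2.\tag{5}$$

*Replacing the values.* Condition on $\mathcal E$. Let $\beta_i$ and $p_i(W)$ be the quantities in Lemma 4 for $\mathcal A_i$, and let $\Sigma=\sum_{i<j}\beta_i\beta_j$. By Cauchy–Schwarz and Lemma 4,

$$\mathbb E[p_ip_j]\le16(\beta_i+\gamma)(\beta_j+\gamma)\le16\beta_i\beta_j+48\gamma .$$

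We have $\Pr[Y\ge1]\le\sum_i\beta_i$. Bonferroni's inequality gives $\Pr[Y'\ge1]\ge\sum_i\beta_i-\sum_{i<j}\mathbb E[p_ip_j]$. Therefore

$$\Pr[Y\ge1]-\Pr[Y'\ge1]\le\min\{1,16\Sigma\}+24k^2\gamma.\tag{6}$$

Split $\Gamma$ into two parts whose $\beta$-sums $y\ge y'$ have the largest possible product. A random split shows that $yy'\ge\Sigma/2$. Also $y\le y'+1$, since otherwise moving one element would increase the product. The two parts are independent, so

$$\Pr[Y\ge2]\ge(1-e^{-y})(1-e^{-y'})\ge\frac{y}{1+y}\cdot\frac{y'}{1+y'} .$$

If $y'\ge1$, this is at least $1/4$. Otherwise it is at least $yy'/6\ge\Sigma/12$. In both cases, $\min\{1,16\Sigma\}\le192\Pr[Y\ge2]$.

By (5) and (6), the second term of (4) is thus at most $192s^2\kappa^2+24k^2\gamma$. ∎

**Proof of Theorem 3.** *The No case.* Before the first round, the current point is distributed as a positive example. A witness then exists with probability $\Pr[f(x)=1\mid y=1]$. After the last round, the point is a negative example, and any witness makes $f$ accept it.

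There are $tL$ rounds, and $L\le2\ln k/\kappa$. By Lemma 5,

$$\Pr[f(x)=1\mid y=1]-\Pr[f(x)=1\mid y=0]\le386\,ts^2\kappa\ln k+24\,tLk^2\gamma\le2\epsilon .$$

The labels are equally likely, so $\ell_{\mathcal D}(f)\ge1/2-\epsilon$. This holds for every $\mathcal F_s$-ensemble $f$.

*The Yes case.* Let $U^*$ have measure $\delta$ and expansion at most $\eta$. Call a bag *good* if it meets $U^*$. Let $f^*$ accept when every block contains a good bag. This is an $\mathcal F_t$-ensemble, with one subclassifier for each choice of one feature per block.

A uniform bag fails to be good with probability $(1-\delta)^R\le e^{-\mu}$. So $f^*$ rejects a positive example with probability at most $te^{-\mu\lfloor k/t\rfloor}=tk^{-t-1}\le k^{-t}$.

In a negative example, a block can contain a good bag only in one of three ways.

1. One of its $L$ sources meets $U^*$. This has probability at most $LdR\delta\le2Ld\mu$.
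2. One of its at most $kR$ random-walk steps enters $U^*$ from outside. By reversibility, this has probability at most $kR\eta\delta\le2\mu$.
3. A feature that is never overwritten holds a good bag. This has probability at most $k(1-\kappa)^LR\delta\le2\mu$.

The blocks are independent, so $f^*$ accepts a negative example with probability at most $(6Ld\mu)^t$. With constants depending only on $t$ and $\epsilon$, we have $L=O(s^2\ln^2k)$, $d=O(\ln k)$ and $\mu=O(\ln k/k)$. Hence

$$\mathrm{OPT}_{\mathcal F_t}\le\ell_{\mathcal D}(f^*)\le\tfrac12\big(k^{-t}+(6Ld\mu)^t\big)\le\Lambda$$

for large enough $C$. ∎
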